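# A Short Proof of the Fisher Score Bounds for Sketch Online Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch online Discriminant Analysis (SoDA), due to Li, Zhong and Zheng, performs Fisher discriminant analysis (FDA) in one pass by estimating the within-class covariance from a matrix sketch. Their main theorem bounds the true Fisher score of the learned transformation from above and below. We prove it from the parallelogram law and a rank count, and show that its upper bound is an equality. The reason is that its hypotheses force the sketch to be exact. One of these hypotheses, that the largest sketched Fisher score is positive, is tacit in the original, and we show that the theorem is false without it. For inexact sketches, we recover the same bounds under an explicit condition on the regularization.

**Index Terms.** Online learning, Fisher discriminant analysis, matrix sketch.

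## I. Introduction

FDA looks for a linear transformation that makes between-class variation large relative to within-class variation. In person re-identification the samples arrive as a stream, and their dimension $d$ can be too large for a covariance matrix to be stored. Li, Zhong and Zheng [1] therefore proposed SoDA, which keeps only the class means, the class sizes and a sketch with $\ell$ rows. Their main result [1, Theorem 5] is

$$
\frac{1}{\mu_1^{-1}+\dfrac{2kM}{s_0r_b\,\ell}}\;\le\;J_1(W_2)\;\le\;\mu_1. \tag{1}
$$

Here $J_1$ is the true Fisher score, $\mu_1$ is its maximum, and $W_2\in\mathbb R^{d\times k}$ maximizes the sketched score. The squared sample norms are at most $M$. The between-class covariance matrix $S_b$ has rank $r_b$ and least nonzero eigenvalue $s_0$.

The argument in [1] combines Liberty's error bound for the sketch [2], three auxiliary theorems and a column-by-column estimate. However, that estimate infers $s_0r_b\|w\|^2\le1$ from $0<w^TS_bw\le1$. The inference fails for $S_b=I_2$ and $w=e_1$. When $S_b$ is singular, the premise does not bound $\|w\|$ at all.

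In this paper we prove (1) with none of these ingredients. The proof of Theorem 1 has two steps. A positive maximum of the sketched score forces the sketched covariance to be positive definite, and this is possible only if the sketch has lost nothing.

The scope of this result should be stated plainly. We keep the algorithm, the constants and the nonsingularity assumption of [1], and allow any $d$, $k$, $\ell$ and number of classes. We also make explicit that the largest sketched score $\mu_2$ is positive. This is taken for granted in [1], where Theorem 3 passes from $\mu_2^{-1}\le\mu_1^{-1}$ to $\mu_1\le\mu_2$ and the proof of Theorem 5 quotes the result. If negative values of $\mu_2$ are admitted, then (1) is false.

Sec. II reviews earlier work and Sec. III describes SoDA. Sec. IV contains the proof and a regularized extension. Sec. V gives counterexamples, and Sec. VI concludes. The proof of (1) needs only Secs. III, IV-A and IV-B.

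## II. Related Work

**Matrix sketch.** SoDA uses the Frequent Directions sketch of Liberty [2], analyzed further by Ghashami et al. [3]. It is well known that this sketch is exact when its size exceeds the rank of the data. Our observation is that the hypotheses behind (1) already imply exactness.

**Sketched discriminant analysis.** Chowdhury et al. [4] analyze a randomized iterative algorithm for regularized FDA. Lapanowski and Gaynanova [5] bound the classification error after random compression of the samples. Both concern other algorithms, and we know of no argument for (1) besides the one in [1]. Our first step replaces a ratio by a difference, a standard device in fractional programming [6]. It then uses the elementary fact that a quadratic form with a local minimum is positive semidefinite.

**Sketching with regularization.** Shi and Phillips [7] and Dickens [8] showed, for ridge regression, that a large enough ridge converts the additive error of Frequent Directions into a relative error. Theorem 2 applies their idea to the Fisher score.

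## III. Sketch Online Discriminant Analysis (SoDA)

Let $X\in\mathbb R^{N\times d}$ have the samples $x_i^T$ as rows, with $\|x_i\|^2\le M$. Class $c$ has size $N_c$ and mean $m_c$, and the overall mean is $m_0$.

### A. Maintaining the Sketch Matrix

Algorithm 1 of [1] starts with a zero buffer of size $2\ell\times d$ and writes each sample into a zero row. Whenever the buffer is full, and also after the last sample, it performs a *shrink*:

$$
U\Sigma V^T\;\longmapsto\;\sqrt{\max(\Sigma^2-\xi^2I,\,0)}\;V^T,\qquad \xi=\sigma_{\ell+1}. \tag{2}
$$

The left side is the singular value decomposition of the buffer, with singular values $\sigma_1\ge\sigma_2\ge\cdots$ padded by zeros. After a shrink only the first $\ell$ rows can be nonzero. At the end of the stream these rows form the sketch $B\in\mathbb R^{\ell\times d}$.

Inserting $x_i$ adds $x_ix_i^T$ to the Gram matrix $V\Sigma^2V^T$ of the buffer. A shrink with $\xi=0$ leaves that matrix unchanged.

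### B. Estimating the Covariance Matrices

Put

$$
S_b=\sum_c\frac{N_c}{N}(m_c-m_0)(m_c-m_0)^T,\qquad G=S_b+m_0m_0^T\succeq0.
$$

We assume $S_b\ne0$, so that $s_0$ is defined. The true and sketched within-class covariance matrices are

$$
S_w=X^TX/N-G,\qquad \tilde S_w=B^TB/N-G. \tag{3}
$$

The matrix $S_w$ is positive semidefinite, but $\tilde S_w$ need not be. As in the analysis of [1], no preliminary dimension reduction is applied.

## IV. Theoretical Analysis

### A. The Two Fisher Criteria

For $W\in\mathbb R^{d\times k}$, wherever the denominator is nonzero, let

$$
J_1(W)=\frac{\operatorname{tr}(W^TS_bW)}{\operatorname{tr}(W^TS_wW)},\qquad
J_2(W)=\frac{\operatorname{tr}(W^TS_bW)}{\operatorname{tr}(W^T\tilde S_wW)}. \tag{4}
$$

Following [1, Eq. (12)], $W_i$ denotes any maximizer of $J_i$, and $\mu_i=J_i(W_i)$. In [1, Eq. (13)] the second problem is rewritten as

$$
\mu_2^{-1}=\min\bigl\{\operatorname{tr}(W^T\tilde S_wW):\ \operatorname{tr}(W^TS_bW)=1\bigr\}. \tag{5}
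$$

By scale invariance, a minimizer in (5) with positive value also maximizes $J_2$. The next theorem therefore covers both formulations.

### B. Relation between SoDA and FDA

**Theorem 1.** *Suppose that $S_w$ and $\tilde S_w$ are nonsingular and that $J_2$ attains its maximum $\mu_2>0$ at $W_2$. Then $d\le\ell$, $\tilde S_w=S_w$ and $J_1(W_2)=\mu_1$. In particular, (1) holds.*

*Proof.* Consider the quadratic form

$$
q(W)=\operatorname{tr}\bigl(W^T(\mu_2\tilde S_w-S_b)W\bigr),
$$

which vanishes at $W_2$. Since $\mu_2>0$, the denominator of $J_2$ is positive at $W_2$, and hence near $W_2$. There the inequality $J_2\le\mu_2$ says that $q\ge0$. So for every $Z$ and all small $t>0$, the parallelogram law gives

$$
2t^2q(Z)=q(W_2+tZ)+q(W_2-tZ)\ge0.
$$

Thus $\mu_2\tilde S_w\succeq S_b\succeq0$. Being nonsingular, $\tilde S_w$ is positive definite.

By (3), $B^TB=N(\tilde S_w+G)$ is positive definite too, so $d=\operatorname{rank}B\le\ell$. A buffer with at most $\ell$ columns has $\sigma_{\ell+1}=0$. Hence every shrink had $\xi=0$, and $B^TB=X^TX$. It follows that $\tilde S_w=S_w$ and $J_2=J_1$, so $J_1(W_2)=\mu_1$. The left side of (1) is at most $\mu_1$, which proves (1). ∎

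Since $\mu_1=\mu_2$, the comparisons of these two numbers in [1, Theorems 2 and 3] follow under the same hypotheses.

### C. What Can Be Guaranteed When the Sketch Is Inexact?

A footnote in [1] suggests extending the analysis by regularizing the true and sketched matrices alike. For a *ridge* $\lambda\ge0$, replace $S_w$ and $\tilde S_w$ in (4) by

$$
A=S_w+\lambda I,\qquad \tilde A=\tilde S_w+\lambda I,
$$

and define $J_i$, $W_i$ and $\mu_i$ accordingly. Only here do we need the error bound of the sketch, which is proved in the Appendix:

$$
0\preceq A-\tilde A\preceq\delta I,\qquad \delta=\frac{M}{\ell+1}. \tag{6}
$$

**Theorem 2.** *Let $d$ and $\ell$ be arbitrary.*

*(a) If $A\succeq\gamma I$ with $\gamma>\delta$, then $(1-\delta/\gamma)\,\mu_1\le J_1(W_2)\le\mu_1$.*

*(b) If $(2k-r_b)\lambda\ge M+2k\delta$, then (1) holds for the regularized scores. In particular, it holds when $k\ge r_b$ and $\lambda\ge M/k+2\delta$.*

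*Proof.* (a) Put $\theta=1-\delta/\gamma>0$. By (6), $\theta A\preceq\tilde A\preceq A$. Both matrices are thus positive definite, so both maxima exist, and

$$
\mu_1\ge J_1(W_2)\ge\theta J_2(W_2)\ge\theta J_2(W_1)\ge\theta J_1(W_1)=\theta\mu_1.
$$

(b) Every vector $u$ satisfies $u^TS_bu\le\mu_1u^TAu$. Summing over an orthonormal basis of the range of $S_b$ gives

$$
s_0r_b\le\operatorname{tr}S_b\le\mu_1(\operatorname{tr}S_w+r_b\lambda)\le\mu_1(M+r_b\lambda)\le2k\mu_1(\lambda-\delta).
$$

In particular $\lambda>\delta$, and (a) with $\gamma=\lambda$ yields

$$
0\le\frac1{J_1(W_2)}-\frac1{\mu_1}\le\frac{\delta}{\mu_1(\lambda-\delta)}\le\frac{2k\delta}{s_0r_b}\le\frac{2kM}{s_0r_b\,\ell}.\qquad\blacksquare
$$

### D. Discussion

*1) The range of Theorem 1.* If $d\le\ell$ and $S_w$ is nonsingular, the sketch is exact and the hypotheses of Theorem 1 hold. So those hypotheses describe precisely this case. The unregularized theorem says nothing about $\ell<d$, which is the setting of the high-dimensional experiments in [1]. This does not bear on the empirical findings reported there.

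*2) Constraints on the transformation.* The proof of Theorem 2(a) compares the two scores pointwise. It therefore remains valid when both are maximized over the same restricted set. One may require orthonormal columns, or columns in the span of the frequent directions, as in the dimension reduction step of SoDA.

## V. Counterexamples

We write $e_j$ for the standard basis vectors. In [1], the compression $\hat S_w$ of $\tilde S_w$ to the frequent directions is also assumed nonsingular. Theorem 1 does not need this assumption, but the examples below respect it.

### A. Effect of the Sign Condition

**Theorem 3.** *There are data for which $S_w$, $\tilde S_w$ and $\hat S_w$ are nonsingular, $J_2$ has a maximizer that is unique up to scale and solves (5) after normalization, and (1) fails.*

*Proof.* Take $d=16$, $\ell=4$ and $k=1$. Put $a_j=4$ for $j\le8$ and $a_j=1/2$ for $j>8$. For each $j$, form a class from the two samples $(1\pm a_j)e_j$. For $j\ge2$, add another class consisting of their negatives. For $j=1$, list each of the two samples twice instead. Then $N=64$, $M=25$, $m_0=e_1/16$ and

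$$
G=\frac{I}{16},\qquad S_b=\frac{I}{16}-\frac{e_1e_1^T}{256},\qquad S_w=\frac{\operatorname{diag}(a_j^2)}{16}.
$$

Hence $s_0r_b=15/16$ and $\mu_1=4$.

Present the samples in eight blocks, each made of eight orthogonal vectors of equal length. Every shrink then erases the buffer, so $B=0$ and $\tilde S_w=-I/16$. This matrix and all its compressions are nonsingular.

Now $J_2(w)=-16\,w^TS_bw/\|w\|^2$ is maximized exactly along $e_1$, with $\mu_2=-15/16$. The same direction solves (5). But

$$
\frac1{J_1(e_1)}=\frac{256}{15}>\frac14+\frac{40}{3}=\mu_1^{-1}+\frac{2kM}{s_0r_b\,\ell}.\qquad\blacksquare
$$

These data also show that Theorem 2(b) needs some restriction on $k$. For any ridge $\lambda>1/16$ we have $\tilde A=(\lambda-1/16)I\succ0$, so $e_2$ maximizes $J_2$. Yet $1/J_1(e_2)-1/\mu_1=63/4>40/3$.

### B. Effect of a Small Ridge

Positive definiteness alone does not rescue the regularized statement, even for two classes.

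**Theorem 4.** *Fix any $\ell,k\ge1$. There is a family of two-class data sets and ridges, with $A$ and $\tilde A$ positive definite, along which $J_1(W_2)\to0$ while the left side of (1) stays at least $1/(\ell+2+18k)$.*

*Proof.* Let $d=\ell+1$, $n=\ell+2$, $0<\varepsilon<1/(2n)$ and $\lambda=4\varepsilon^2/n$. The first class consists of the $n$ samples

$$
e_1,\ \dots,\ e_\ell,\quad(\varepsilon+1/n)e_d,\quad(\varepsilon-1/n)e_d,
$$

and the second class consists of their negatives. Put

$$
u=(1,\dots,1,2\varepsilon)^T,\qquad \tau=2\varepsilon^2+\frac2{n^2}<\frac4{n^2}<\frac1{\ell+1}.
$$

Then $M=1$, $G=S_b=uu^T/n^2$ and $X^TX/N=\operatorname{diag}(1,\dots,1,\tau)/n$.

Because $d=\ell+1$, each shrink subtracts $\xi^2I$ from the Gram matrix of the buffer. The final Gram matrix is positive semidefinite and singular, so the total amount subtracted is the least eigenvalue of $X^TX$. Hence $\tilde S_w=S_w-(\tau/n)I$, and

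$$
\tilde A=\frac Hn-\frac{uu^T}{n^2},\qquad H=\operatorname{diag}(h,\dots,h,4\varepsilon^2),\qquad h=1-\tau+4\varepsilon^2>\frac{\ell}{\ell+1}.
$$

Since $u^TH^{-1}u=\ell/h+1<n$, the Cauchy–Schwarz inequality gives $\tilde A\succ0$. Thus $A\succ0$ as well.

Whenever $W^Tu\ne0$,

$$
\frac1{J_2(W)}=\frac{n\operatorname{tr}(W^THW)}{\|W^Tu\|^2}-1.
$$

By the equality case of Cauchy–Schwarz, every column of $W_2$ is a multiple of $H^{-1}u$, that is, of $v=(2\varepsilon/h,\dots,2\varepsilon/h,1)^T$. As $\varepsilon\to0$, we have $v\to e_d$, $v^TS_bv\to0$ and $v^TAv\to2/n^3$. Therefore $J_1(W_2)\to0$.

On the other hand, $r_b=1$ and $s_0\ge\ell/n^2$. Testing the direction $e_1$ and using $\lambda<1/n^2$ gives

$$
\mu_1\ge\frac{1/n^2}{1/n-1/n^2+\lambda}\ge\frac1n.
$$

So the left side of (1) is at least $1/(n+2kn^2/\ell^2)\ge1/(n+18k)$. ∎

In this example $S_w\succ0$, because the first class consists of $d+1$ affinely independent points. Moreover, $S_w-\tilde A=\frac{\tau-4\varepsilon^2}{n}I$ lies between $0$ and $2\|X\|_F^2I/(N\ell)$. The limits and the lower bound on $\mu_1$ above also hold with $S_w$ in place of $A$. So the error bound of [1, Theorem 1], even together with positive definiteness, does not imply (1). A proof has to use something more about the sketch, and Theorem 1 uses its rank and the shrink rule.

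## VI. Conclusion

The Fisher score bounds for SoDA follow from the parallelogram law and a rank count. A nonsingular sketched covariance with a positive maximal score can come only from an exact sketch, and then SoDA coincides with FDA. The sign condition cannot be dropped. For inexact sketches the same bounds hold under the ridge condition of Theorem 2(b), and they can fail without it.

## Appendix

**Error of the sketch.** We prove (6) by the argument of [2], [3]. Let $E_j$ be the matrix that the $j$th shrink removes from the Gram matrix of the buffer, and let $\xi_j$ be the threshold of that shrink. By (2), the eigenvalues of $E_j$ are $\min(\sigma_i^2,\xi_j^2)$. Hence

$$
0\preceq E_j\preceq\xi_j^2I,\qquad \operatorname{tr}E_j\ge(\ell+1)\xi_j^2.
$$

Since $\sum_jE_j=X^TX-B^TB$, taking traces gives $(\ell+1)\sum_j\xi_j^2\le\|X\|_F^2\le NM$. Therefore

$$
0\preceq A-\tilde A=\frac1N\sum_jE_j\preceq\frac{M}{\ell+1}\,I.\qquad\blacksquare
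$$
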